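\documentclass{article}
\usepackage{times,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\inner}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pmo}{\{\pm1\}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\tr}{tr}

\title{The Price of Symmetry in Binary Hashing:\\ Exact Codes Have Superlinear, but Nearly Linear, Worst-Case Length}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Every binary similarity on $n$ objects can be represented exactly by thresholding the Hamming distance between two different codes of $2n$ bits. We show that no linear bound holds if one code must be used on both sides: some neighborhood similarities on $n$ points in $\R^n$ then require $\Omega(n\sqrt{\log n})$ bits. We also show, non-constructively, that a single code of $O(n\log n)$ bits exists for every symmetric similarity in which each object is similar to itself. This determines the worst-case length of exact symmetric codes up to a factor of $O(\sqrt{\log n})$.
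\end{abstract}

\section{Introduction}

A binary hash replaces each object by a string of bits, and declares two objects similar when their strings are close in Hamming distance. The basic measure of its expressive power is the number of bits needed to represent a given similarity. Writing down an object's entire row of the similarity matrix takes $n$ bits, so one might expect $O(n)$ bits always to be enough.

For \emph{asymmetric} hashes, which encode the two sides of a comparison by different maps, this is true and easy. Neyshabur et al.~\cite{NYMSS} introduced such hashes and compared them with the usual \emph{symmetric} ones. They found $n$ Euclidean points whose neighborhood similarity has an asymmetric code of $2\log_2 n$ bits but no symmetric code of fewer than $n/2$ bits, and remarked that no construction could be more extreme. Related linear lower bounds are known for locality sensitive hashing \cite{NMS} and for the dimension of Euclidean threshold representations \cite{BL}. These bounds rest on margin or rank, and cannot go beyond $O(n)$, because every similarity is realized by unit vectors in $\R^n$ with margin $\Omega(1/n)$. In the other direction, rounding those vectors by random hyperplanes \cite{Charikar} takes $O(n^2\log n)$ bits, and reserving bits for individual pairs takes $O(n^2)$. We are not aware of an earlier nearly linear upper bound, or of a superlinear lower bound.

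In this paper we prove both. The worst-case symmetric code length lies between $c\,n\sqrt{\log n}$ and $C\,n\log n$. A symmetric codeword may therefore have to be longer, by an unbounded factor, than the complete list of answers it is supposed to give. The loss appears only when a code is both symmetric and binary, since $n$ real coordinates or $2n$ asymmetric bits are always enough. As a lower bound on symmetric length, the example of \cite{NYMSS} is thus optimal up to a logarithmic factor, but not up to a constant. The same two bounds hold for the threshold intersection representations of graphs studied by Eaton and R\"odl \cite{ER}.

The upper bound comes from an existence theorem for sign matrices with a prescribed Gram matrix. We use Fourier inversion, as in work on designs \cite{KLP}, on discrepancy \cite{HR}, and on counting $n\times k$ partial Hadamard matrices \cite{dLL}, where asymptotics have recently reached the regime of $k$ cubic in $n$ \cite{Davis}. For matrices with independent random entries, constant discrepancy is known at $k$ of order $n\log n$ \cite{ANW}. Our rows are dependent, since each one solves equations posed by the earlier ones. We show that a random solution is subgaussian, and that this keeps the next system solvable.

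For the lower bound, we observe that the example of \cite{NYMSS} forces the codewords to be nearly equidistant, and then show that nearly equidistant codes are too few to store a random matrix. The closest published count, the bound $2^{(1-c)k^2/2}$ of Ferber, Jain and Zhao \cite{FJZ} for Hadamard matrices of order $k$, has an exponent that is too large for this purpose. We also need anti-concentration of inner products between sets $A,B\subseteq\pmo^k$ far below the range $|A||B|\ge2^{1.01k}$ of Rao and Yehudayoff \cite{RY}. We prove the required estimates here. The argument borrows the idea of decomposing a measure into well-behaved pieces (see, e.g., Eldan \cite{Eldan}), a form of Delsarte's positivity \cite{Delsarte}, and the container method of Kleitman and Winston \cite{KW}.

\section{Worst-Case Code Lengths and the Price of Symmetry}

A \emph{similarity} on $n$ objects is a symmetric matrix $S\in\pmo^{n\times n}$ with $S_{ii}=1$. The inner product of two strings in $\pmo^k$ is $k$ minus twice their Hamming distance, so we work with inner products. Following \cite{NYMSS}, let $k_a(S)$ be the least $k$ for which there are $u_i,v_j\in\pmo^k$ and $\theta\in\R$ with
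\[
S_{ij}\,(\inner{u_i,v_j}-\theta)>0\qquad\text{for all }i,j.
\]
Let $k_s(S)$ be the least such $k$ when we require $v_i=u_i$. Logarithms are natural, and $c,C,C_1,\dots$ are positive absolute constants. For matrices, $\norm{\cdot}$ is the operator norm and $\norm{\cdot}_F$ the Frobenius norm.

Every similarity is a Euclidean neighborhood similarity in $\R^n$. Indeed, $I/2+(S-I)/(4n)$ is positive definite, so it is the Gram matrix of points $x_1,\dots,x_n$, and $\norm{x_i-x_j}^2=1-S_{ij}/(2n)$ for $i\ne j$.

\begin{theorem}\label{thm:main}
For all sufficiently large $n$, with maxima over all similarities on $n$ objects,
\[
n/5\le\max_S k_a(S)\le2n,
\qquad
c\,n\sqrt{\log n}\le\max_S k_s(S)\le C\,n\log n .
\]
\end{theorem}

\begin{proof}
Let $S_i$ be the $i$th row of $S$. The strings $u_i=(S_i,S_i)$ and $v_j=(\mathbf 1,2e_j-\mathbf 1)$ have $\inner{u_i,v_j}=2S_{ij}$, so $k_a(S)\le2n$. There are $2^{n(n-1)/2}$ similarities, and codes of length at most $k$ represent at most $(2k+2)2^{2nk}$ of them. This gives the bound $n/5$.

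For the upper bound on $k_s$, apply Theorem~\ref{thm:gram} below with $B_{ij}=2(S_{ij}+1)$ for $i\ne j$, and take $\theta=2$. For the lower bound, apply Theorem~\ref{thm:lower} with $m=\lfloor n/4\rfloor$ and $\varepsilon=1/2$, and add up to three arbitrary objects.
\end{proof}

\section{Binary Codes with Prescribed Distances}\label{sec:upper}

With $O(n\log n)$ bits we can prescribe every pairwise distance exactly, provided the distances are close to $k/2$ and even.

\begin{theorem}\label{thm:gram}
Let $n\ge2$, and let $k\ge Cn\log n$ be divisible by $4$. Let $B$ be a symmetric $n\times n$ matrix with zero diagonal and entries in $4\mathbb Z$, each of whose rows has squared Euclidean norm at most $k/4$. Then there are $u_1,\dots,u_n\in\pmo^k$, each with coordinate sum zero, whose Gram matrix is $kI+B$.
\end{theorem}

By taking $C$ large we may assume that $k/(n\log k)$ exceeds any given constant. Put $u_0=\mathbf 1$. We choose the codewords in order. At step $i\in\{1,\dots,n\}$, let $V$ be the $i\times k$ matrix with rows $u_0,\dots,u_{i-1}$. The step \emph{succeeds} if $u_i$ solves
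\[
Vx=b,\qquad b=(0,B_{1i},\dots,B_{i-1,i}).
\]
The entries of $B$ are integers, so its rows have $\ell_1$ norm at most $k/4$. Hence $\norm{VV^\top-kI}\le k/4$ if all earlier steps succeeded.

Let $v_c$ be the columns of $V$, and $V_T$ the submatrix formed by a set $T$ of columns. Put
\[
\Omega=[-\tfrac\pi2,\tfrac\pi2]\times[-\tfrac\pi4,\tfrac\pi4]^{i-1},\qquad
\phi_c=\inner{\alpha,v_c}\ \ (\alpha\in\Omega),\qquad
\psi(\phi)=\max(|\cos\phi|,\tfrac12).
\]
Let $C_1=324$ and $\ell_s=\log(ek/s)$. Fix an absolute constant $\rho\in(0,1/2]$ so small that $1\le s\le2\rho^2k$ implies $s\ell_s^2\le k/(40C_1)$. Call $V$ \emph{good} if
\begin{gather}
\norm{V_T}^2\le C_1(n+s\ell_s)\quad\text{whenever }|T|=s\ge1,\label{eq:G1}\\
\int_{\alpha\in\Omega,\ \norm\alpha>\rho}\ \prod_c\psi(\phi_c)\,d\alpha\le k^{-3n}.\label{eq:G2}
\end{gather}

\begin{lemma}\label{lem:step}
If all earlier steps succeeded and $V$ is good, then $Vx=b$ has a solution in $\pmo^k$. A uniformly random solution satisfies $\E e^{\inner{t,x}}\le3e^{2\norm t^2}$ for all $t\in\R^k$.
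\end{lemma}

\begin{proof}
For $x\in\pmo^k$ put $z=Vx-b$. Then $z_0$ is even. Also $z_j-z_0\in4\mathbb Z$, because $u_j$ has an even number of negative entries. So the average of $e^{\ii\inner{\alpha,z}}$ over $\Omega$ is the indicator of $z=0$. For $x$ uniform on the cube, this gives
\begin{equation}\label{eq:fourier}
|\Omega|\;\E\big[e^{\inner{t,x}}\mathbf 1_{Vx=b}\big]
=\int_\Omega e^{-\ii\inner{\alpha,b}}\prod_c\cosh(t_c+\ii\phi_c)\,d\alpha .
\end{equation}
We first show that the region where all phases $\phi_c$ are small dominates. For $|T|\le2\rho^2k$ define
\[
W_T(\alpha)=\mathbf 1_{\norm\alpha\le\rho}\prod_{c\notin T}\mathbf 1_{|\phi_c|\le1}\cos\phi_c,
\qquad Z_T=\int W_T,\qquad Z=Z_\emptyset .
\]
If $|T|=s\ge1$, then \eqref{eq:G1} and the choice of constants give $\norm{V_T}^2\le k/(20\ell_s)$. In particular $\sum_{c\notin T}v_cv_c^\top\succeq(k/2)I$, also when $T$ is empty. Since $(-\log\cos)''\ge1$, the even density $W_T/Z_T$ is $(k/2)$-strongly log-concave. By the Brascamp--Lieb inequality \cite{BrL}, this density and all its exponential tilts have covariance at most $(2/k)I$. Writing $\E_T$ and $\Pr_T$ for expectation and probability under it, we get
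\begin{equation}\label{eq:BL}
\E_T\inner{h,\alpha}^2\le2\norm h^2/k,\qquad \E_Te^{\inner{h,\alpha}}\le e^{\norm h^2/k}.
\end{equation}
For $c\in T$ we have $Z_{T\setminus\{c\}}\ge Z_T\,\E_T(1-\phi_c^2)\ge Z_T/2$. Hence $Z_T\le2^sZ$. A union bound over the $2^s$ vectors $V_T\sigma$, $\sigma\in\pmo^T$, together with \eqref{eq:BL}, gives
\[
\Pr\nolimits_T\big[\,|\phi_c|>1\text{ for all }c\in T\,\big]
\le2^s\exp\Big(-\frac{ks}{4\norm{V_T}^2}\Big)\le2^se^{-5s\ell_s}.
\]
If $\norm\alpha\le\rho$, the set $T=\{c:|\phi_c|>1\}$ has size at most $\norm{V^\top\alpha}^2\le2\rho^2k$, and $\prod_c\psi(\phi_c)\le W_T(\alpha)$. There are at most $e^{s\ell_s}$ sets of size $s$. So the points of this ball with $T\ne\emptyset$ contribute at most $Z\sum_{s\ge1}(4e^{-4})^s\le Z/8$ to $\int\prod_c\psi(\phi_c)$.

Integrating over $\norm\alpha_\infty\le k^{-2}$ shows that $Z\ge k^{-2n}$. By \eqref{eq:G2}, the points outside the ball also contribute at most $Z/8$. Thus the integral of $\prod_c\psi(\phi_c)$ outside the support of $W_\emptyset$ is at most $Z/4$.

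At $t=0$, the right side of \eqref{eq:fourier} is therefore at least
\[
Z\,\E_\emptyset\cos\inner{\alpha,b}-Z/4\ \ge\ Z(1-\norm b^2/k)-Z/4\ \ge\ Z/2,
\]
so a solution exists. For general $t$, use
\[
|\cosh(t_c+\ii\phi)|^2=\cos^2\phi+\sinh^2t_c\le\psi(\phi)^2(1+4\sinh^2t_c)\le\psi(\phi)^2e^{4t_c^2}.
\]
This bounds \eqref{eq:fourier} by $\frac54Ze^{2\norm t^2}$. Dividing the two estimates finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gram}]
When Lemma~\ref{lem:step} applies, let $u_i$ be a uniformly random solution. Otherwise let $u_i$ be uniform on the cube. In both cases
\begin{equation}\label{eq:subg}
\E\big[e^{\inner{t,u_i}}\mid u_0,\dots,u_{i-1}\big]\le3e^{2\norm t^2}.
\end{equation}
We show that with probability at least $1/2$ the matrix $V$ is good at every step. On that event all steps succeed, by induction.

Let $y$ be a unit vector with at most $s$ nonzero entries. Apply \eqref{eq:subg} with $t=gy/\sqrt8$ and average over a standard normal $g$. This shows that $e^{\inner{y,u_i}^2/16}$ has conditional expectation at most $3\sqrt2<e^2$. Also $\inner{y,u_0}^2\le s$. Hence
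\[
\Pr\Big[\sum_{j=0}^n\inner{y,u_j}^2>s+32n+80s\ell_s\Big]\le e^{-5s\ell_s}.
\]
Take a $1/2$-net of at most $5^s$ unit vectors on each support $T$. Then $\norm{V_T}$ is at most twice the maximum of $\norm{Vy}$ over the net. So \eqref{eq:G1} holds at all steps, except with probability $\sum_{s\ge1}(5e^{-4})^s<1/4$.

For \eqref{eq:G2}, fix $i$ and $\alpha\in\Omega$, and note that $\psi(\phi)\le e^{-(1-\cos2\phi)/8}$. Let
\[
H_j=\sum_c\cos\Big(2\sum_{l\le j}\alpha_lu_l(c)\Big).
\]
The addition formula for the cosine and \eqref{eq:subg} give, for real $\xi$ and $j\ge1$,
\[
\E\big[e^{\xi H_j}\mid u_0,\dots,u_{j-1}\big]
\le3\exp\big(\xi\cos(2\alpha_j)H_{j-1}+2k\xi^2\sin^2(2\alpha_j)\big).
\]
Apply this for $j=i-1,\dots,1$ with $\xi_j=\frac18\prod_{l>j}\cos2\alpha_l$. Put $P=\prod_{j\ge1}\cos2\alpha_j\in[0,1]$. The sum $\sum_j\xi_j^2\sin^22\alpha_j$ telescopes to $(1-P^2)/64$. Since $1-P^2\le2(1-P\cos2\alpha_0)$, we obtain
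\[
\E\prod_c\psi(\phi_c)
\le3^n\exp\Big(-\frac k8(1-P\cos2\alpha_0)+\frac k{32}(1-P^2)\Big)
\le3^ne^{-k(1-P\cos2\alpha_0)/16}.
\]
If $\norm\alpha>\rho$, then $P\cos2\alpha_0\le e^{-2\rho^2}\le1-\rho^2$. By Markov's inequality, \eqref{eq:G2} fails at some step with probability at most $nk^{3n}(3\pi)^ne^{-\rho^2k/16}<1/4$.
\end{proof}

\section{Similarities That Force Long Codes}

Take four disjoint sets $X,X',Y,Y'$ of $m$ objects each, and a matrix $R\in\pmo^{X\times Y}$. Define a similarity $S^R$ as follows. All pairs between $X$ and $X'$ are similar, and so are all pairs between $Y$ and $Y'$. Pairs between $X$ and $Y$ follow $R$. All other pairs of distinct objects are dissimilar. Thus $S^R$ consists of two copies of the example of \cite{NYMSS}, joined by $R$. For a random $R$, a short code that gets the two copies right can do little better than chance between them.

\begin{theorem}\label{thm:lower}
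There is an absolute constant $c>0$ with the following property. Let $0<\varepsilon\le1/2$ and $m\ge m_0(\varepsilon)$. For all but an $e^{-\varepsilon^2m^2}$ fraction of the matrices $R$, every symmetric code of length at most $c\,\varepsilon m\sqrt{\log m}$ that agrees with $S^R$ on all pairs inside $X\cup X'$ and inside $Y\cup Y'$ agrees with it on fewer than $(1/2+\varepsilon)m^2$ pairs of $X\times Y$.
\end{theorem}

The proof uses a counting estimate. A \emph{score} is a function on pairs from $\pmo^k$ of the form
\[
\sigma(u,v)=\inner{u,v}-p(u)-p(v),
\]
where $p$ is any real function. The main example is $\inner{u,v}-\theta$. A sequence $u_1,\dots,u_m\in\pmo^k$ is \emph{flat} for $\sigma$ if $\sum_{i,j}|\sigma(u_i,u_j)|\le16k^2$.

\begin{proposition}\label{prop:count}
For all large $k$, every score and every $m\le k$, there are at most $\exp(C_2k^2/\log k)$ flat sequences of length $m$.
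\end{proposition}

We prove this in Sections~\ref{sec:anti} and~\ref{sec:count}.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $k=\lfloor c\,\varepsilon m\sqrt{\log m}\rfloor$, which is at least $m$ for large $m$. By adding constant bits and shifting $\theta$, we may assume that the code has length exactly $k$. Replacing $\theta$ by $\lfloor\theta\rfloor+1/2$ keeps all correct pairs correct. Both answers occur, so $|\theta|<k$, and there are $2k$ possible thresholds.

Let $q_i=1$ on $X$ and $q_i=-1$ on $X'$. As in \cite{NYMSS}, we test positive semidefiniteness on $q$. With sums over $X\cup X'$, and using $\sum_iq_i=0$,
\[
0\le\sum_{i,j}q_iq_j(\inner{u_i,u_j}-\theta)
=\sum_i(\norm{u_i}^2-\theta)-\sum_{i\ne j}|\inner{u_i,u_j}-\theta|.
\]
Therefore
\begin{equation}\label{eq:force}
\sum_{i,j}|\inner{u_i,u_j}-\theta|\le2\sum_i\big|\norm{u_i}^2-\theta\big|.
\end{equation}
The right side is at most $8mk$. So the codewords of $X$ form a flat sequence, and likewise those of $Y$. By Proposition~\ref{prop:count}, the codes under consideration produce at most
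\[
2k\exp(2C_2k^2/\log k)\le\exp(\varepsilon^2m^2)
\]
sign patterns on $X\times Y$, if $c$ is small enough. By Hoeffding's inequality, a fixed pattern agrees with a random $R$ in at least $(1/2+\varepsilon)m^2$ places with probability at most $\exp(-2\varepsilon^2m^2)$. A union bound completes the proof.
\end{proof}

The same argument covers overlap in place of Hamming distance. For a graph $G$, let $t(G)$ be the least $k$ for which there are sets $A_i\subseteq\{1,\dots,k\}$ and an integer $r\ge1$ such that distinct vertices $i,j$ are adjacent exactly when $|A_i\cap A_j|\ge r$. This parameter is denoted $\theta(G)$ in \cite{ER}.

\begin{corollary}
For large $n$, the maximum of $t(G)$ over graphs on $n$ vertices lies between $c\,n\sqrt{\log n}$ and $C\,n\log n$.
\end{corollary}

\begin{proof}
Identify $A_i$ with the string $u_i$ that equals $1$ exactly on $A_i$. The strings of Theorem~\ref{thm:gram} have $|A_i\cap A_j|=(k+B_{ij})/4$ for $i\ne j$, which gives the upper bound. For the lower bound, put $\theta=r-1/2\in(0,k)$. Then $4(|A_i\cap A_j|-\theta)$ is the score with $p(u)=2\theta-k/2-\inner{\mathbf 1,u}$. Inequality \eqref{eq:force} also holds for the $0/1$ indicator vectors, with right side at most $4mk$. So the sequences for $X$ and $Y$ are flat, and we count as before.
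\end{proof}

\section{Anti-Concentration of Inner Products}\label{sec:anti}

We would like to say that two random points from exponentially large sets rarely have a small score. This can fail. For example, if $z$ is uniform on $\pmo^{k/2}$ and $\epsilon$ is a random sign, then two independent copies of $(z,\epsilon z)$ are orthogonal with probability at least $1/2$. We show that every distribution with small atoms contains a \emph{regular} piece, and that the statement holds for two regular pieces whose covariances overlap.

From now on $k$ is large. Fix a small absolute constant $\gamma\in(0,0.01]$, and put
\[
\delta=k^{-\gamma},\qquad K=2/\delta,\qquad\lambda_*=k^{-0.46}.
\]
We write $A\lesssim B$ if $A\le K^CB$ for an absolute constant $C$ that does not depend on $\gamma$. By choosing $\gamma$ small, we make each of the finitely many hidden factors at most $k^{0.001}$.

Let $u$ be a random point of $\pmo^k$ with covariance $\Sigma$, and let $x=u-\E u$. We call $u$, or its distribution, \emph{regular} if
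\begin{align}
\E e^{\inner{h,x}}&\le e^{K\norm h^2}&&\text{for all }h\in\R^k,\label{eq:R1}\\
\E e^{x^\top Bx-\tr(B\Sigma)}&\le e&&\text{for all symmetric $B$ with }\norm B_F\le1/K.\label{eq:R2}
\end{align}
Note that $\norm x^2\le4k$ and $\tr\Sigma\le k$, and that \eqref{eq:R1} implies $\norm\Sigma\le2K$.

\begin{lemma}\label{lem:piece}
Let $s\ge k/\log k$. Let $\omega$ be a nonzero measure on $\pmo^k$ in which each point carries at most an $e^{-s/2}$ fraction of the mass. Then some regular distribution, supported inside the support of $\omega$, has a covariance matrix with at least $s/4$ eigenvalues of size at least $\delta/2$.
\end{lemma}

\begin{proof}
Normalize $\omega$ to have mass one. Maximize
\[
\Psi(a,B)=\log\sum_u\omega(u)\,e^{-(u-a)^\top(2\delta I-B)(u-a)}-\delta^{-2}\norm B_F^2
\]
over $a\in\R^k$ and symmetric $B$ with $\norm B\le\delta$. The maximum is attained, since $\Psi\to-\infty$ as $\norm a\to\infty$. At a maximizer, let $u$ have the distribution $\mu$ proportional to the summands. Put $x=u-a$ and $\Lambda=2\delta I-B\succeq\delta I$.

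Replacing $a$ by $a+\Lambda^{-1}h/2$ multiplies the sum by $e^{-h^\top\Lambda^{-1}h/4}\,\E e^{\inner{h,x}}$. Hence $\E e^{\inner{h,x}}\le e^{\norm h^2/(4\delta)}$. This gives $\E x=0$, condition \eqref{eq:R1}, and $\norm\Sigma\le1/(2\delta)$.

The gradient of $\Psi$ in $B$ is $2\delta^{-2}(B_*-B)$, where $B_*=\delta^2\Sigma/2$ has norm at most $\delta/4$. Moving toward $B_*$ is feasible, so $B=B_*$. Thus $B+B'$ is feasible whenever $\norm{B'}_F\le\delta/2=1/K$. Maximality gives
\[
\log\E e^{x^\top B'x}\le\tr(B'\Sigma)+\delta^{-2}\norm{B'}_F^2,
\]
which implies \eqref{eq:R2}.

Comparison with $\Psi(0,0)=-2\delta k$ shows that $\mu(u)\le e^{2\delta k}\omega(u)$. So $\mu$ has entropy at least $s/2-2\delta k$. Choose a set $T$ of coordinates maximizing the principal minor $\det(\Sigma_{TT}/\delta)$, with value $1$ for the empty set.

Adding a coordinate cannot increase this minor. So every coordinate outside $T$ has an affine predictor from $u_T$ with mean squared error at most $\delta$. The sign of that predictor is wrong with probability at most $\delta$. The entropy of $\mu$ is therefore at most $|T|\log2+O(k\delta\log(1/\delta))$, and so $|T|\ge s/2$.

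Removing a coordinate cannot increase the minor either. So every diagonal entry of $\Sigma_{TT}^{-1}$ is at most $1/\delta$, and at least half of the eigenvalues of $\Sigma_{TT}$ are at least $\delta/2$. Eigenvalue interlacing completes the proof.
\end{proof}

Next we bound the moment generating function of an inner product by the Gaussian one. Condition \eqref{eq:R1} alone would give an exponent of order $K^2\lambda^2k$. We need the correct coefficient, because it will be cancelled in Lemma~\ref{lem:anti}.

\begin{lemma}\label{lem:mgf}
Let $u$ be regular with covariance $\Sigma$, and let $x,x'$ be independent copies of $u-\E u$. For $0\le\lambda\le\lambda_*$,
\[
M(\lambda):=\E e^{\lambda\inner{x,x'}}\le2\exp\big(\lambda^2\tr(\Sigma^2)/2\big).
\]
\end{lemma}

\begin{proof}
Let $\mu$ be the law of $x$, let $P=\mu\otimes\mu$, and put $\xi=x+x'$. Write $D$ for relative entropy. We first claim that every distribution $\nu$ of the pair $(x,x')$ satisfies
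\begin{equation}\label{eq:transport}
\norm{\E_\nu\xi}^2\lesssim D(\nu\|P),\qquad
\norm{\E_\nu\xi\xi^\top-2\Sigma}_F\lesssim1+D(\nu\|P).
\end{equation}
Both bounds follow from the inequality $\E_\nu f\le D(\nu\|P)+\log\E_Pe^f$. For the first, use \eqref{eq:R1} and optimize over $h$. For the second, take a symmetric $B$ with $\norm B_F=1/K$. Use \eqref{eq:R2} for $x^\top Bx$ and $x'^\top Bx'$, and for the cross term use $\E_Pe^{x^\top Bx'}\le\E e^{Kx'^\top B^2x'}\le e^3$.

\medskip\noindent\emph{A Gaussian channel.}
Fix $\lambda\in(0,\lambda_*]$ and let $Q=e^{\lambda\inner{x,x'}}P/M(\lambda)$. Since $M(\lambda)\ge1$,
\[
D(Q\|P)\le\lambda\,\E_Q\inner{x,x'}\le4\lambda k .
\]
Draw $(x,x')$ from $Q$ and observe $w=\sqrt t\,\xi+g$, where $g$ is an independent standard Gaussian vector. Let $Q_{t,w}$ be the posterior law of the pair, and $a_t(w)$ the posterior mean of $\xi$. Put $N(t)=\E\norm{a_t(w)}^2$, and let $J(t)$ be the mutual information between $\xi$ and $w$. The I-MMSE formula \cite{GSV} states that
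\[
J'(t)=\tfrac12\big(\E_Q\norm\xi^2-N(t)\big).
\]
In particular $J(t)\le8tk$. Since $\E D(Q_{t,w}\|P)=D(Q\|P)+J(t)$, we get from \eqref{eq:transport} that
\begin{equation}\label{eq:crude}
N(t)\lesssim tk\qquad(t\ge\lambda).
\end{equation}
At $t=\lambda$ the likelihood cancels the factor $e^{\lambda\inner{x,x'}}$. Thus $Q_{\lambda,w}=\mu_w\otimes\mu_w$, where
\[
\mu_w(x)\propto\mu(x)\exp\big(\sqrt\lambda\inner{w,x}-\lambda\norm x^2/2\big).
\]
Consequently
\begin{equation}\label{eq:deriv}
(\log M)'(\lambda)=\E_Q\inner{x,x'}=N(\lambda)/4,
\qquad D(Q\|P)\lesssim\lambda^2k .
\end{equation}
We also need a pointwise bound. The normalizing constant of $\mu_w$ is at least $e^{-\lambda k/2}$, by Jensen's inequality. Put $d=D(\mu_w\|\mu)$. By \eqref{eq:R1} we have $\norm{\E_{\mu_w}x}^2\le4Kd$, so $d\le\norm w\sqrt{4K\lambda d}+\lambda k/2$. Therefore
\begin{equation}\label{eq:pointwise}
D(Q_{\lambda,w}\|P)\lesssim\lambda(\norm w^2+k).
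\end{equation}

\medskip\noindent\emph{Comparison with a stronger channel.}
Let $\tau=k^{-1/4}$. Put $w=\sqrt\lambda\,\xi+g$ and $w'=\sqrt\tau\,\xi+g'$, where the standard Gaussian vectors $g,g'$ have correlation $r$ in each coordinate. Expanding in Hermite polynomials, conditionally on $\xi$, gives
\[
\E\inner{a_\lambda(w),a_\tau(w')}=\sum_{j\ge0}c_jr^j,
\qquad\sum_j|c_j|\le\sqrt{N(\lambda)N(\tau)}\lesssim k\sqrt{\lambda\tau}.
\]
For $r=\sqrt{\lambda/\tau}$, the vector $w$ equals $rw'$ plus independent noise. Then $\E[a_\tau(w')\mid w]=a_\lambda(w)$, and the left side is $N(\lambda)$. This $r$ is at most $k^{-0.105}$, so
\begin{equation}\label{eq:hermite}
N(\lambda)-c_0-\sqrt{\lambda/\tau}\;c_1\lesssim\lambda k^{0.895}.
\end{equation}

To evaluate $c_0$ and $c_1$, take $g,g'$ independent from now on. Let $\Gamma$ and $\Gamma'$ be the posterior covariances of $\xi$ given $w$ and given $w'$, respectively. The Jacobians of $a_\lambda$ and $a_\tau$ are $\sqrt\lambda\,\Gamma$ and $\sqrt\tau\,\Gamma'$. First-order Hermite coefficients are expected derivatives, so
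\[
c_0=\E\inner{a_\lambda(w),a_\tau(w')},\qquad c_1=\sqrt{\lambda\tau}\;\E\tr(\Gamma\Gamma').
\]
The two observations are conditionally independent given $\xi$, and together they are equivalent to one observation of strength $\lambda+\tau$. Their mutual information is therefore
\[
J(\lambda)+J(\tau)-J(\lambda+\tau)=\frac12\int_0^\lambda\big(N(\tau+t)-N(t)\big)\,dt\lesssim\lambda\tau k .
\]
Let $\nu_w=\E[Q_{\tau,w'}\mid w]$. This is the conditional law, given $w$, of a fresh pair drawn from $Q_{\tau,w'}$. That pair has marginal law $Q$. By data processing and \eqref{eq:deriv},
\begin{equation}\label{eq:nu}
\E D(\nu_w\|P)\lesssim\lambda\tau k\le k^{0.29}.
\end{equation}
By Cauchy--Schwarz, \eqref{eq:transport} and \eqref{eq:crude},
\[
c_0=\E\inner{a_\lambda(w),\E_{\nu_w}\xi}\lesssim\sqrt{\lambda k\cdot\lambda\tau k}=\lambda k^{0.875}.
\]

Let $L$ and $L'$ be the expectations of $\xi\xi^\top$ under $Q_{\lambda,w}$ and $\nu_w$. Then $0\preceq\Gamma\preceq L$ and $0\preceq\E[\Gamma'\mid w]\preceq L'$. Both $L$ and $L'$ have mean $\E_Q\xi\xi^\top$. Hence
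\[
\E\tr(\Gamma\Gamma')\le\E\tr(LL')
=4\tr(\Sigma^2)+4\tr\big(\Sigma(\E_Q\xi\xi^\top-2\Sigma)\big)+\E\tr\big((L-2\Sigma)(L'-2\Sigma)\big).
\]
The middle term is $\lesssim\sqrt k\,(1+\lambda^2k)\lesssim k^{0.58}$, by \eqref{eq:transport} and \eqref{eq:deriv}. In the last term, the event $\norm w^2>100k$ is negligible: it has probability at most $e^{-k}$, and both matrices always have Frobenius norm $O(k)$. Outside this event, $\norm{L-2\Sigma}_F\lesssim k^{0.54}$ by \eqref{eq:transport} and \eqref{eq:pointwise}. Also $\E\norm{L'-2\Sigma}_F\lesssim k^{0.29}$ by \eqref{eq:transport} and \eqref{eq:nu}. So the last term is $\lesssim k^{0.83}$.

Substituting in \eqref{eq:hermite} gives $N(\lambda)\le4\lambda\tr(\Sigma^2)+\lambda k^{0.9}$. By \eqref{eq:deriv},
\[
(\log M)'(\lambda)\le\lambda\tr(\Sigma^2)+\lambda k^{0.9}\qquad(0<\lambda\le\lambda_*).
\]
Integrate, and note that $\lambda_*^2k^{0.9}=k^{-0.02}$.
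\end{proof}

For a score $\sigma$, call a pair $(u,v)$ \emph{tight} if $|\sigma(u,v)|\le k^{0.46}$, and \emph{loose} otherwise.

\begin{lemma}\label{lem:anti}
Let $u,v$ be independent and regular, with covariances $\Sigma,\Sigma'$ such that $\kappa:=\tr(\Sigma\Sigma')\ge k^{0.96}$. For every score, the pair $(u,v)$ is tight with probability $O(k^{-0.02})$.
\end{lemma}

\begin{proof}
Let $x=u-\E u$, $y=v-\E v$ and $0\le\lambda\le\lambda_*$. We can write
\[
e^{\ii\lambda\sigma(u,v)}=\alpha(x)\beta(y)e^{\ii\lambda\inner{x,y}},\qquad|\alpha|=|\beta|=1.
\]
Call $x$ \emph{typical} if $x^\top\Sigma x$ and $x^\top\Sigma'x$ are within $k^{0.6}$ of their means, and likewise for $y$. Both matrices have Frobenius norm at most $2K\sqrt k$. By \eqref{eq:R2}, each of $x,y$ is typical except with probability $O(1/k)$.

Let $z\in\mathbb C^k$ have density $\pi^{-k}e^{-\norm z^2}$. We use the following Gaussian integral \cite[Appendix~A]{Folland}. Let $A,B$ be real symmetric matrices of norm less than $1$, let $a,b\in\mathbb C^k$, and put $H=(I-AB)^{-1}$. Then
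\begin{multline*}
\E_z\exp\big(a^\top z+\tfrac12z^\top Az+b^\top\bar z+\tfrac12\bar z^\top B\bar z\big)\\
=(\det H)^{1/2}\exp\big(b^\top Ha+\tfrac12b^\top HAb+\tfrac12a^\top BHa\big).
\end{multline*}
Suppose that $\norm A,\norm B\lesssim\lambda$ and $\norm a^2,\norm b^2\le4\lambda k$. Since $\lambda^3k\le k^{-0.38}$, the right side is then
\[
\exp\big(\tfrac12\tr(AB)+a^\top b+\tfrac12b^\top Ab+\tfrac12a^\top Ba+O(k^{-0.3})\big).
\]
Define
\[
F_x(z)=\exp\big(\sqrt\lambda\,x^\top z-\tfrac\lambda2z^\top\Sigma z\big),\qquad
G_y(z)=\exp\big(\sqrt\lambda\,y^\top z-\tfrac\lambda2z^\top\Sigma'z\big).
\]
For typical $x,x',y$, using $\lambda^2k^{0.6}\le k^{-0.3}$, we obtain
\begin{align}
\E_zF_x(z)\overline{F_{x'}(z)}&=\exp\big(\lambda\inner{x,x'}-\lambda^2\tr(\Sigma^2)/2+O(k^{-0.3})\big),\label{eq:FF}\\
\E_zF_x(z)G_y(\ii\bar z)&=\exp\big(\ii\lambda\inner{x,y}+\lambda^2\kappa/2+O(k^{-0.3})\big).\label{eq:FG}
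\end{align}
Let $F=\E_x[\mathbf 1_{x\text{ typical}}\,\alpha(x)F_x]$, and define $G$ in the same way from $\beta$ and $G_y$. By \eqref{eq:FF} and Lemma~\ref{lem:mgf}, $\E_z|F(z)|^2\le3$. The same holds for $G$. The vector $\ii\bar z$ has the same law as $z$, so $|\E_zF(z)G(\ii\bar z)|\le3$ by Cauchy--Schwarz. Now \eqref{eq:FG} gives
\[
\big|\E e^{\ii\lambda\sigma(u,v)}\big|\le3e^{-\lambda^2\kappa/2}+O(k^{-0.3}).
\]
Esseen's inequality \cite{Esseen} states that every real random variable $Z$ satisfies
\[
\Pr[\,|Z|\le1/\lambda_*]\le\frac C{\lambda_*}\int_0^{\lambda_*}|\E e^{\ii\lambda Z}|\,d\lambda .
\]
For $Z=\sigma(u,v)$, this is $O\big(1/(\lambda_*\sqrt\kappa)+k^{-0.3}\big)=O(k^{-0.02})$.
\end{proof}

\section{Counting Nearly Equidistant Codes}\label{sec:count}

In a long flat sequence almost all pairs are tight, while Lemma~\ref{lem:anti} says that tight pairs are rare. Naming one point should therefore reveal information about many terms of the sequence. We keep track of this information with weights on the cube. Fix a score, and let $\eta=k^{-0.009}$.

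\begin{lemma}\label{lem:round}
Let $k/\log k\le s\le k$, let $A\subseteq\pmo^k$, and let $\omega:A\to[1,e^{2s}]$. There are a set $E\subseteq A$ with $|E|\le e^{0.6s}$, and sets $D_u\subseteq A$ for $u\in A$ with $\omega(D_u)\le\eta\,\omega(A)$, such that the following holds. Let $\pi$ be any distribution on $A\setminus E$ for which two independent samples are loose with probability at most $k^{-0.05}$. Then $\pi(D_u)\ge s/(64k)$ for some $u$.
\end{lemma}

\begin{proof}
Split $A$ into the level sets $\{e^j\le\omega<e^{j+1}\}$, $0\le j\le2s$. While the mass remaining on level $j$ is at least $e^{j+1+s/2}$, apply Lemma~\ref{lem:piece} to the remaining measure, and subtract the largest possible multiple of the resulting distribution. Each subtraction shrinks the support, so the process ends. We obtain
\[
\omega=\omega_0+\sum_lp_l\mu_l,
\]
where each $\mu_l$ is regular. Its covariance satisfies $\Sigma_l\succeq(\delta/2)\Pi_l$ for an orthogonal projection $\Pi_l$ of rank $r=\lceil s/4\rceil$. Let $E=\{u:\omega_0(u)>\omega(u)/2\}$. Each level contains at most $2e^{1+s/2}$ points of $E$, so $|E|\le e^{0.6s}$.

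Give a point $u\notin E$ the random label $l$ with probability proportional to $p_l\mu_l(u)$. This probability is at most $2p_l\mu_l(u)/\omega(u)$. Call labels $l,l'$ \emph{aligned} if $\tr(\Pi_l\Pi_{l'})\ge r^2/(2k)$. In that case
\[
\tr(\Sigma_l\Sigma_{l'})\ge\delta^2r^2/(8k)\ge k^{0.96}.
\]
Let $\zeta(u,v)$ be the probability that independent labels of $u$ and $v$ are aligned, and let $q=r/(2k)\ge1/(8\log k)$. Let $\mathcal G$ be the set of tight pairs in $(A\setminus E)^2$ with $\zeta\ge q/2$. By Lemma~\ref{lem:anti},
\[
(\omega\otimes\omega)(\mathcal G)
\le\frac8q\sum_{l,l'\text{ aligned}}p_lp_{l'}\,(\mu_l\otimes\mu_{l'})(\text{tight})
\le\eta^2\omega(A)^2 .
\]
Write $\mathcal G_u=\{v:(u,v)\in\mathcal G\}$ and $H=\{u:\omega(\mathcal G_u)>\eta\,\omega(A)\}$. Then $\omega(H)\le\eta\,\omega(A)$. Set $D_u=H$ for $u\in H$, and $D_u=\mathcal G_u$ otherwise.

Now let $l,l'$ be independent labels of two independent samples from $\pi$. Then
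\[
\E\tr(\Pi_l\Pi_{l'})=\norm{\E\Pi_l}_F^2\ge r^2/k,
\]
while $\tr(\Pi_l\Pi_{l'})\le r$ always. So the labels are aligned with probability at least $q$, and hence $\zeta\ge q/2$ with probability at least $q/2$. Discarding the loose pairs leaves
\[
q/4\le(\pi\otimes\pi)(\mathcal G)\le\pi(H)+\max_{u\notin H}\pi(\mathcal G_u)\le2\max_u\pi(D_u).
\]
Finally, $q/8\ge s/(64k)$.
\end{proof}

\begin{lemma}\label{lem:container}
Let $k/\log k\le s\le k$, and let $A\subseteq\pmo^k$ have size at most $e^s$. There is a family of $\exp(O(sk/\log k))$ subsets of $A$, each of size at most $e^{2s/3}$, such that every flat sequence in $A$ of length at most $k$ lies in one of them.
\end{lemma}

\begin{proof}
For each weight function $\omega$, fix sets $E(\omega)$ and $D_u(\omega)$ as in Lemma~\ref{lem:round}. Given a flat sequence $(u_i)$, start with $\omega\equiv1$ and with all indices active. Put $\beta=\log k/(20s)$, and repeat the following round.
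\begin{enumerate}
\item Deactivate every $i$ with $u_i\in E(\omega)$. Stop if at most $k^{0.9}$ indices remain active.
\item Let $\pi$ be the law of $u_i$, where the active index $i$ is drawn with probability proportional to $\omega(u_i)^{-\beta}$. Record a point $u$ with $\pi(D_u(\omega))\ge s/(64k)$.
\item Multiply $\omega$ by $\eta^{-1/2}$ on $D_u(\omega)$.
\end{enumerate}
As long as $\omega\le e^{2s}$, step~2 is possible. Indeed, $\omega^{-\beta}\in[k^{-0.1},1]$, so each index has probability at most $k^{-0.8}$. By flatness, at most $16k^{1.54}$ ordered pairs of indices are loose. Two samples are thus loose with probability at most $16k^{-0.06}\le k^{-0.05}$, and Lemma~\ref{lem:round} applies.

Consider the potential $W=\sum_{i\text{ active}}\omega(u_i)^{-\beta}$. Since $\beta\log(1/\eta)=\Theta(\log^2k/s)=o(1)$, each round multiplies $W$ by at most
\[
1-\frac s{64k}\big(1-\eta^{\beta/2}\big)\le1-\frac{c\log^2k}k .
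\]
The potential starts at most $k$, and is at least $1$ whenever step~2 is reached. So there are at most $T=O(k/\log k)$ rounds. During the first $T$ rounds,
\[
\omega(A)\le e^s(1+\sqrt\eta)^T\le e^{2s},
\]
which justifies the assumption $\omega\le e^{2s}$ by induction.

The sequence lies in the union of the sets $E(\omega)$ that were encountered and the points $u_i$ that are still active. This union has size at most $(T+1)e^{0.6s}+k^{0.9}\le e^{2s/3}$. The recorded points determine all the weight functions. So the union is determined by two lists of points of $A$, of lengths at most $T$ and $k^{0.9}$. There are at most $(e^s+1)^{T+k^{0.9}}=\exp(O(sk/\log k))$ possibilities.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:count}]
Start with $A=\pmo^k$. Apply Lemma~\ref{lem:container} to each set obtained so far, with $s=k,\frac23k,(\frac23)^2k,\dots$, until $s<k/\log k$. The values of $s$ sum to at most $3k$. We obtain $\exp(O(k^2/\log k))$ sets of size at most $e^{k/\log k}$, and every flat sequence lies in one of them. Each such set contains at most $e^{k^2/\log k}$ sequences of length $m\le k$.
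\end{proof}

\section{Summary}

Asymmetric binary codes represent every similarity within a constant factor of the worst-case counting bound. Symmetric codes do not: their worst-case length is larger by a factor between $c\sqrt{\log n}$ and $C\log n$. The reason is that a simple pattern of neighbors forces a symmetric code to be nearly equidistant. Among the $k^2$ bits of $k$ such codewords, only $O(k^2/\log k)$ can then carry information.

We have not closed the remaining factor of $\sqrt{\log n}$, and we expect $n\log n$ to be the correct order. To prove this by our method, one would need a stronger form of Proposition~\ref{prop:count} for sequences much longer than $k/\log k$. Both of our bounds are also existence statements. The hard similarity contains a random block, and Section~\ref{sec:upper} gives no efficient way to solve its equations. Explicit hard similarities, and a polynomial-time construction of nearly linear symmetric codes, remain open.

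\end{document}
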